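# Confidence sets for integral curves from noisy diffusion MRI data without an eigenvalue gap

Claude

*Autonomous unpublished manuscript*

**Abstract** Confidence ellipsoids for fiber trajectories in diffusion tensor MRI require a fixed gap between the two largest eigenvalues of the tensor, so they leave out the uncertainty about where a fiber branches. We construct a confidence set for the whole trajectory whose validity needs no gap. For gridded data with independent sub-Gaussian noise, it covers each fiber that obeys a no-return condition, uniformly over a known Hölder ball of tensor fields. We then bound its radius at fields that are regular near the fiber and have gap at least $g$ there, where $g$ is unknown and may be arbitrarily small. In three dimensions, with two derivatives and $n$ voxels per unit volume, the bound has order $\min\{1,\max(n^{-1/3}g^{-1},\,n^{-2/5}g^{-7/5})\}$. For Gaussian noise no uniformly valid set does better. The lower bound matches up to a constant if two further eigenvalues stay within order $g$ of the largest on a smooth stretch of fixed length, and up to a power of $\log n$ if one does. The first term is the size of the closed-form ellipsoids. The second is caused by perturbations that steer the fiber along a route too unpredictable to be detected. It shows that regions of the closed-form size can lose all coverage even when there is no branching.

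## 1 Introduction

Consider an unknown field $M(x)$ of symmetric $d\times d$ matrices, $d\ge2$. On a grid with $n$ points per unit volume we observe

$$Y(X_j)=B\mathbf M(X_j)+\Sigma^{1/2}(X_j)\Xi_j ,$$

where $B$ is known, $\mathbf M$ lists the distinct entries of $M$, and the last term is noise. We wish to locate the unit-speed curves that start at a given point $a$ and satisfy

$$M(\gamma(t))\gamma'(t)=\lambda(M(\gamma(t)))\,\gamma'(t), \tag{1}$$

where $\lambda$ denotes the largest eigenvalue. In diffusion tensor imaging (DTI) these curves represent axon fibers. Where $\lambda$ is simple, (1) is an ODE up to the choice of orientation. Where it is repeated, a fiber may continue in several ways. The gap between the two largest eigenvalues is small where bundles cross and where tissue is nearly isotropic.

Probabilistic tractography describes the uncertainty of a fiber by sampling trajectories (Behrens et al. 2003). A frequentist theory began with Koltchinskii et al. (2007), who proved a Gaussian limit for the integral curve of a smoothed vector field. Carmichael and Sakhanenko (2016) extended it to the tensor model above and obtained closed-form confidence ellipsoids of size $n^{-2/(d+3)}$. Rate optimality was studied by Sakhanenko (2010, 2011) and, for higher order tensors, by Banerjee et al. (2023). Recent work gives simultaneous tubes on manifolds (Chang et al. 2026), joint contact tests for several curves (Oh and Sakhanenko 2026), and bands for gradient lines (Arias-Castro and Qiao 2026).

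All of these confidence statements concern a fixed, smooth field of directions. Carmichael and Sakhanenko (2016) handle branching by testing each location and then treating the outcome as certain. They name this as a key limitation, and leave open how uncertainty about branching should enter the uncertainty of the curve. This raises two questions. Is there a confidence set that is valid whatever the eigenvalues do, and loses nothing in rate when the gap is large? How large must such a set be when the gap is small?

We address both questions for fields in a known Hölder ball of order $s>1/2$, independent sub-Gaussian noise, and fibers that obey a no-return condition. We never estimate an eigenvector. For a given curve, (1) is a convex constraint on the tensors along it, and we keep the curve if some tensors satisfying this constraint fit the data at every length scale. The resulting set is valid at every field in the ball (Theorem 1).

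If the field is regular near the fiber and has gap at least $g$ there, then with high probability the set has radius $O(r_n(g))$, although it does not use $g$ (Theorem 2). For $d=3$ and $s=2$ the rate is as follows.

| Gap | $r_n(g)$ |
|---|---|
| $n^{-1/6}\le g\le1$ | $n^{-1/3}g^{-1}$ |
| $n^{-2/7}\le g\le n^{-1/6}$ | $n^{-2/5}g^{-7/5}$ |
| $g\le n^{-2/7}$ | $1$ |

Theorem 3 gives a lower bound under Gaussian noise at each such field that is not near the boundary of the ball and has a smooth stretch where the gap is of order $g$. It matches up to a constant when two directions are weak on that stretch, and up to a power of $\log n$ when one is.

To our knowledge the middle phase is new. In its interior the gap is far larger than the error in estimating the tensor, so branching is easily excluded. Nevertheless, the uncertainty exceeds what the Gaussian covariance formula suggests by a power of $n$.

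Several of our tools come from elsewhere. Test inversion under weak identification goes back to Anderson and Rubin (1949); for a single eigenvector with a vanishing gap see Paindaveine et al. (2020). Multiscale constraints on residuals appear in Dümbgen and Spokoiny (2001) and Davies et al. (2009). The prior in our lower bound is a smooth version of the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998), which Arias-Castro et al. (2008) used for detecting a path in a graph. We show that this detection problem governs the accuracy of fiber tracing, and we attain the resulting bound by an induction over scales.

Section 2 fixes notation, Sect. 3 describes the procedure, and Sect. 4 lists the conditions. The results are stated in Sect. 5 and compared with closed-form ellipsoids in Sect. 6. Section 7 gives examples, Sect. 8 concludes, and the Appendix contains the proofs.

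## 2 Notation and framework

We write $u^*$ for a transpose, $\mathbb I$ for the identity, and $|\cdot|$ for the Euclidean norm, the Frobenius norm or Lebesgue measure. The norm of $L^p[0,1]$ is $\|\cdot\|_p$. The operator $P_k$ replaces a function on $[0,1]$ by its averages over the dyadic intervals of length $2^{-k}$. The covering number of a set $\mathcal K$ by sup-norm balls of radius $\eta$ is $N(\mathcal K,\eta)$.

Let $G\subset\mathbb R^d$ be bounded and open, let $G_0\subset G$ be compact, and let $a\in G_0$. The locations $X_j$ are the points of $n^{-1/d}\mathbb Z^d\cap G$. We assume that $B^*B$ is invertible, so least squares at each location gives

$$\tilde M_j=M(X_j)+\Gamma_j$$

with symmetric random errors $\Gamma_j$.

The Hölder ball $\mathcal H(L)$ consists of the symmetric matrix fields on $\mathbb R^d$ whose partial derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. For a field $M$ put

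$$S(x)=\lambda(M(x))\mathbb I-M(x),\qquad R(x)=S(x)^+,$$

where $+$ denotes the Moore–Penrose inverse. The *gap* at $x$ is the second smallest eigenvalue of $S(x)$.

We take the length to be traced as the unit of length and fix $c_0\in(0,1/2]$. A Lipschitz curve $\gamma:[0,1]\to G_0$ is *admissible* if $\gamma(0)=a$, $|\gamma'|=1$ a.e., and

$$|\gamma(t)-\gamma(u)|\ge c_0|t-u|,\qquad t,u\in[0,1]. \tag{2}$$

This no-return condition is also used by Koltchinskii et al. (2007). It allows corners. A *fiber* of $M$ is an admissible curve that satisfies (1) a.e. A field may have many fibers.

Following Li (1989), we call a random set of curves $\mathcal C$ *honest* at level $1-\alpha$ if

$$P_M(\gamma\in\mathcal C)\ge1-\alpha\quad\text{for every }M\in\mathcal H(L)\text{ and every fiber }\gamma\text{ of }M.$$

## 3 Three-step procedure

Let $J$ be the largest integer with $2^J\le n^{1/(2s+d)}$. For $k\ge0$ put

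$$h_k=(2^k/n)^{1/(2s+d-1)},\qquad \varepsilon_k=h_k^s,\qquad \mu_k=2^kh_k=nh_k^{2s+d}.$$

The bandwidth $h_k$ balances bias and variance for an average along an arc of length $2^{-k}$, and $\varepsilon_k$ is the resulting error. With $\beta=s/(2s+d-1)<1/2$ we have

$$\varepsilon_{k+1}=2^\beta\varepsilon_k,\qquad \frac1{nh_k^{d-1}}=2^{-k}\varepsilon_k^2,\qquad h_J\le n^{-1/(2s+d)},\qquad \tfrac14\le\mu_J\le1. \tag{3}$$

Step (i): *Smoothing at all scales.* For $0\le k\le J$ compute

$$\hat M_k(x)=\frac1{nh_k^d}\sum_jK\Big(\frac{x-X_j}{h_k}\Big)\tilde M_j .$$

Step (ii): *Testing a curve.* Given a threshold $\kappa$, accept an admissible curve $\gamma$ if there is a measurable symmetric matrix function $A(t)$ such that $\gamma'(t)$ is a leading eigenvector of $A(t)$ a.e., and

$$\|A-\hat M_J\circ\gamma\|_4\le\kappa\varepsilon_J,\qquad \|P_k(A-\hat M_k\circ\gamma)\|_2\le\kappa\varepsilon_k,\quad 0\le k\le J. \tag{4}$$

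Step (iii): *Inversion.* Let $\hat{\mathcal C}_n$ be the set of accepted curves.

A unit vector $u$ is a leading eigenvector of $A$ exactly when $(u^*Au)\mathbb I-A$ is positive semidefinite. Step (ii) is therefore a convex feasibility problem in $A$. No location is ever classified as branching or not branching.

## 4 Foundations for main results

Validity rests on three conditions, which are assumed throughout.

(A1) $M\in\mathcal H(L)$, where $s>1/2$ and $L$ are known.

(A2) The $\Gamma_j$ are independent, and $\mathbb E\exp\operatorname{tr}(A\Gamma_j)\le\exp(\sigma^2|A|^2/2)$ for all symmetric $A$, where $\sigma$ is known.

(A3) $K$ is infinitely differentiable and supported in the unit ball, $\int K=1$, and $\int z^\nu K(z)\,dz=0$ for all multi-indices with $1\le|\nu|<s$.

The remaining conditions are used only to study size. They involve $g\in(0,1]$ and $\Lambda\ge1$.

(A4) There is a curve $x:[-1,1]\to G_0$ with $x(0)=a$ whose open $1/\Lambda$-neighborhood $U$ lies in $G_0$. On $U$ the gap is at least $g$, and a unit leading eigenvector $v$ of $M$ can be chosen $\Lambda$-Lipschitz. Moreover, $x'=v(x)$ and $|x(t)-x(u)|\ge2c_0|t-u|$.

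(A5) The total variation of $R\circ y$ is at most $\Lambda/g$ for every 1-Lipschitz curve $y:[0,1]\to U$ whose derivative is a.e. nonzero and within angle $1/\Lambda$ of $v(y)$.

(A6) For some $t_0\in[1/\Lambda,1]$ and $q\in\{1,2\}$, the ball of radius $1/\Lambda$ about $x(t_0)$ carries a $d\times q$ matrix field $F$ whose columns are orthonormal and orthogonal to $v$. On this ball $v$, $F$, $g^{-1}SF$ and their derivatives up to order $\lceil s\rceil$ are continuous and bounded by $\Lambda$.

(A7) The $\Xi_j$ are independent standard normal vectors, and the eigenvalues of $\Sigma(X_j)$ are at least $\sigma_0^2>0$.

Condition (A4) describes a well-behaved fiber, whose two halves are $x(t)$ and $x(-t)$, $t\in[0,1]$. It concerns only the true field. The procedure must still guard against every other field in $\mathcal H(L)$.

Condition (A5) holds if $R$ is $\Lambda/g$-Lipschitz. It also allows the gap to fall from order one to order $g$ and recover, as in a crossing region.

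Condition (A6) says that $q$ directions are weak along a stretch of fixed length. The case $q=2$ requires $d\ge3$. Conditions (A6) and (A7) serve only the lower bound.

Constants $c,C,n_0$ may depend on $d,s,L,\sigma,K,c_0,G,G_0,\alpha$, and on $\Lambda,B,\sigma_0$ when the relevant conditions are assumed. They never depend on $n$, $k$, $g$ or $M$. All probability statements are for $n\ge n_0$.

## 5 Main results

We begin with four lemmas. The first two control the estimation error along curves.

**Lemma 1** *With probability at least $1-Ch_J$, every admissible curve satisfies $\|(\hat M_J-M)\circ\gamma\|_4\le C\varepsilon_J$.*

**Lemma 2** *Let $\mathcal K_0,\dots,\mathcal K_J$ be nonrandom sets of admissible curves such that, for some $C_0\ge1$,*

$$\log N(\mathcal K_k,\eta h_k)\le C_02^k\eta^{-1/(1-\beta)},\qquad 0<\eta\le1. \tag{5}$$

*Then, with probability at least $1-\alpha/2$, we have $\|P_k((\hat M_k-M)\circ\gamma)\|_2\le C\sqrt{C_0}\,\varepsilon_k$ for all $k\le J$ and $\gamma\in\mathcal K_k$.*

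The other two are deterministic. For a vector or matrix valued $f\in L^2[0,1]$ define

$$[f]_k=\sup_{j\ge k}2^{-\beta(j-k)}\|P_jf\|_2 .$$

Since $\|P_jf\|_2$ increases with $j$,

$$[f]_k=\max\{\|P_kf\|_2,\,2^{-\beta}[f]_{k+1}\}\le[f]_{k+1}\le\|f\|_2. \tag{6}$$

**Lemma 3** *(a) If $W(t)$ is a family of linear maps of bounded variation, then $[Wf]_k\le C(\sup|W|+\operatorname{Var}W)[f]_k$. In particular, $\sup_t|\int_0^tf|\le C[f]_k$.*

*(b) The set of functions $t\mapsto\int_0^tf$ with $[f]_k\le\mu_k$ satisfies (5) with $C_0=C$.*

**Lemma 4** *Assume (A4) and (A5). Let $\gamma$ be admissible, and let $\gamma'(t)$ be a leading eigenvector of the symmetric matrix $M(\gamma(t))+\Delta(t)$ a.e. If $\|\Delta\|_4\le cg$, then $\gamma$ stays in $U$. Moreover, after replacing $v$ and $x(t)$ by $-v$ and $x(-t)$ if necessary,*

$$\gamma'-v(\gamma)=W\Delta+\varrho,\qquad \sup|W|+\operatorname{Var}W\le C/g,\qquad\|\varrho\|_2\le C\|\Delta\|_4^2/g^2 .$$

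Our first theorem holds at every field, whatever its degeneracies.

**Theorem 1** *There is a constant $\kappa$ for which the following hold.*

*(a) The set $\hat{\mathcal C}_n$ is honest at level $1-\alpha$.*

*(b) For every $M\in\mathcal H(L)$, with probability at least $1-Cn^{-1/(2s+d)}$, every $\gamma\in\hat{\mathcal C}_n$ nearly solves (1):*

$$\|S(\gamma)\gamma'\|_4\le Cn^{-s/(2s+d)}.$$

We fix this $\kappa$ and define

$$r_n^{(1)}(g)=\frac{n^{-s/(2s+d-1)}}g,\qquad r_n^{(2)}(g)=\frac{(ng)^{-s/(s+d)}}g,\qquad r_n(g)=\min\big\{1,\max\big(r_n^{(1)}(g),r_n^{(2)}(g)\big)\big\}.$$

**Theorem 2** *Assume (A4) and (A5). With probability at least $1-\alpha$,*

$$\sup_{\gamma\in\hat{\mathcal C}_n}\ \min_\pm\ \sup_{0\le t\le1}|\gamma(t)-x(\pm t)|\le C\,r_n(g).$$

For the lower bound put $\underline r_n(g)=r_n(g)$ if $q=2$. If $q=1$, define $\underline r_n(g)$ in the same way with $r_n^{(2)}$ multiplied by $(\log n)^{-2s/(s+d)}$. Write $\mathcal X=x([-1,1])$.

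**Theorem 3** *Let $M\in\mathcal H(L/2)$, and assume (A4), (A6) and (A7). For every $\eta>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, some prior on fields $M'\in\mathcal H(L)$ has the following properties.*

*(a) Each $M'$ has gap at least $g$ on $U$, and $\sup|M'-M|\le n^{-s/(2s+d)}$.*

*(b) Each $M'$ has a fiber $\gamma$ with $\gamma'(0)=v(a)$ and $\operatorname{dist}(\gamma(t_0),\mathcal X)\ge c\,\underline r_n(g)$.*

*(c) The mixture of the laws $P_{M'}$ of the raw data is within $\eta$ of $P_M$ in total variation.*

*Consequently, every set $\mathcal C$ that is honest at level $1-\alpha$ satisfies*

$$P_M\Big(\sup_{\gamma\in\mathcal C}\operatorname{dist}(\gamma(t_0),\mathcal X)\ge c\,\underline r_n(g)\Big)\ge1-\alpha-\eta .$$

By (a), the lower bound persists if coverage is required only at fields with gap at least $g$ on $U$. Allowing arbitrary branching therefore costs at most a constant factor when $q=2$. Also by (a), the fields $M'$ are positive definite for large $n$ if $M$ is uniformly positive definite.

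*Sketch of proof.* A tube of width $w$ can carry a perturbation of size $w^s$, which turns the fiber by an angle $\theta=w^s/g$. If the tube is known, the perturbation is invisible only when $nw^{2s+d-1}\lesssim1$. This gives $r_n^{(1)}$. But the perturbation also moves the fiber, and with it the tube, by one width over a length $\ell=w/\theta$. When $\ell\ll1$, random steering prevents evidence from accumulating beyond this length. It then suffices that $nw^{2s+d-1}\ell\lesssim1$, which gives $r_n^{(2)}$.

For the upper bound, the tests at fine scales confine an accepted curve to a class of small entropy. The next coarser test is accurate uniformly over that class, and confines the curve further. The induction stops at the same length $\ell$.

*Connectivity tests.* For a region $\mathcal T$, consider the hypothesis that some fiber of $M$ meets $\mathcal T$. We reject it when no curve in $\hat{\mathcal C}_n$ meets $\mathcal T$.

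**Corollary 1** *(a) This test has level $\alpha$ over all of $\mathcal H(L)$.*

*(b) Let $M$ be fixed and $\mathcal T$ closed. If no Lipschitz curve of length at most one that starts at $a$ and satisfies (1) a.e. meets $\mathcal T$, then the power tends to one.*

*(c) Under (A4) and (A5), the power is at least $1-\alpha$ when $\operatorname{dist}(\mathcal T,\mathcal X)>Cr_n(g)$.*

## 6 Theoretical comparison with closed-form ellipsoids

The limiting covariance in Carmichael and Sakhanenko (2016) is quadratic in the derivative of the eigenvector with respect to the tensor, and this derivative has order $1/g$. The nominal radius of their ellipsoids is thus $r_n^{(1)}(g)$ with $s=2$. For a fixed gap, Theorem 2 gives the same order. However,

$$r_n^{(2)}(g)>r_n^{(1)}(g)\quad\Longleftrightarrow\quad g<n^{-(s-1)/(2s+d-1)}.$$

The next result shows what happens to any region that is too small.

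**Corollary 2** *Let $M_n$ satisfy the assumptions of Theorem 3 with gaps $g_n$, curves $x_n$ and fixed $\Lambda,q,t_0$. Let $\hat E_n\subset\mathbb R^d$ be random regions such that, under $M_n$,*

$$\sup_{z\in\hat E_n}|z-x_n(t_0)|=o_P(\underline r_n(g_n)).$$

*Then there are fields $M_n'\in\mathcal H(L)$ satisfying Theorem 3(a), with fibers $\gamma_n$ leaving $a$ in the direction of $x_n$, such that $P_{M_n'}(\gamma_n(t_0)\in\hat E_n)\to0$.*

Take $d=3$, $s=2$ and $g_n=n^{-1/4}$. This gap is much larger than the sup-norm estimation error $(\log n/n)^{2/7}$ of the tensor field. The nominal radius is $n^{-1/12}$, whereas $r_n(g_n)=n^{-1/20}$. For either value of $q$, regions that stay within the nominal distance of the fiber have worst-case coverage tending to zero. This does not contradict the limit theorem for a fixed field. It shows that the theorem cannot be used uniformly in the gap.

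When $1/2<s<1$, the second phase occurs even with a fixed gap. For $d\ge3$, the optimal honest radius at a fixed smooth field satisfying our conditions is then $n^{-s/(s+d)}$.

## 7 Synthetic examples

### 7.1 A crossing region

Let $d=3$ and $a=0$, let $e_1,e_2,e_3$ be the standard basis, and let $G_0$ contain a neighborhood of the segment $[-e_1,e_1]$. Take a smooth unimodal bump $\varphi:\mathbb R\to[0,1]$ that equals one near $t_0=1/2$, and put

$$M(x)=\mathbb I+e_1e_1^*+(1-g)\varphi(x_1)\sum_{i=2}^{q+1}e_ie_i^* .$$

A bundle along $e_1$ is crossed by $q$ bundles of almost the same strength. For $q=1$ this is a two-tensor mixture with weights near $1/2$, as in the branching model of Carmichael and Sakhanenko (2016).

Here $v=e_1$, and the nonconstant entries of $R$ equal $1/(1-(1-g)\varphi(x_1))$. Their variation is at most $2/g$ along any curve on which $x_1$ increases. Near $x(t_0)$ we have $SF=gF$ with $F=(e_2,\dots,e_{q+1})$. So (A4)–(A6) hold and $M\in\mathcal H(L/2)$, with $\Lambda$ and $L$ free of $g$. For three bundles and Gaussian noise, an honest set can shrink to the fiber exactly when $gn^{s/(2s+3)}\to\infty$.

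### 7.2 Nearly isotropic tissue

In the same setting with any $d\ge3$, let $M=\mathbb I+ge_1e_1^*$. Conditions (A4)–(A6) hold with $q=2$. Every admissible curve satisfies $\|S\gamma'\|_4\ge g\operatorname{dist}(\gamma(t_0),\mathcal X)$. Theorem 3 with $g=n^{-s/(2s+d)}$ thus shows that, for large enough $L$, no honest set improves the worst-case order in Theorem 1(b).

## 8 Discussion and conclusion

Uncertainty about branching can be carried into the uncertainty of a fiber by testing whole curves against the tensor data. At regular fields with a fixed gap and $s\ge1$, this costs nothing in rate. With a weak gap it reveals an error that no honest method can avoid, because the fiber may have been displaced along any of a great many routes.

The proof of Theorem 1(a) uses no property of eigenvectors. It applies unchanged to higher order tensors and other finite-dimensional linear signal models, with any rule that assigns fiber directions to the local parameter. We have not proved size bounds for those models.

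Several limitations remain. Testing one curve is a convex problem, but we give no efficient algorithm for the whole set, and $\kappa$ has not been calibrated for practical use. Coverage holds for each fiber separately, not for all branches at once. For $q=1$ our bounds differ by a power of $\log n$ outside the first phase. Finally, the lower bound concerns a weak stretch of fixed length, and shorter stretches may permit smaller sets.

## Appendix: Proofs

We use two published results.

*Dudley's inequality* (Vershynin 2018, Theorem 8.1.6). Suppose a continuous process has sub-Gaussian increments with respect to a metric of diameter at most one, with covering numbers $N(\eta)$. Then, with probability at least $1-2e^{-u^2}$, its oscillation is at most $C(\int_0^1\sqrt{\log N(\eta)}\,d\eta+u)$.

*Entropy of Besov balls* (Birman and Solomjak 1967; Edmunds and Triebel 1996, Sect. 3.3). For $p>1/2$, a ball of radius $\rho$ in $B^p_{2,\infty}[0,1]$ has sup-norm entropy at most $C(\rho/\eta)^{1/p}$ at radius $\eta$. The case $p=1$ includes balls of the Sobolev space $H^1$.

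### Proof of Lemma 1

Step 1: *Bias.* Let $x\in G_0$, $k\le J$ and $z_j=(x-X_j)/h_k$. For $n\ge n_0$, the $z_j$ in the unit ball are exactly the points there of a shifted lattice of mesh $(nh_k^d)^{-1/d}$. Also $nh_k^d\ge n^{(2s-1)/(2s+d-1)}$. Since $K$ is infinitely differentiable and $s>1/2$, Poisson summation gives

$$\frac1{nh_k^d}\sum_jK(z_j)z_j^\nu=\int K(z)z^\nu dz+O(1/n),\qquad|\nu|<s.$$

Taylor's formula and (A3) then yield

$$\sup_{G_0}|\mathbb E\hat M_k-M|\le C\varepsilon_k. \tag{7}$$

Write $\Phi_k=\hat M_k-\mathbb E\hat M_k$.

Step 2: *Noise.* We use a counting argument of the kind used for greedy lattice animals (Cox et al. 1993). Partition $\mathbb R^d$ into cubes $Q$ of side $h=h_J$, indexed by $\mathbb Z^d$, and put $Z_Q=\sup_Q|\Phi_J|/\varepsilon_J$.

By (3), $nh^d\varepsilon_J^2\ge1/4$. So the entries of $\Phi_J/\varepsilon_J$ are sub-Gaussian with parameter $C$, and their increments have parameter $C|x-y|/h$. Dudley's inequality gives $\mathbb E\exp(cZ_Q^2)\le2$. Cubes whose indices are congruent modulo 4 have independent $Z_Q$. Hölder's inequality over the $4^d$ classes gives, with a smaller $c$,

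$$\mathbb E\exp\Big(c\sum_{l=1}^iZ_{Q_l}^2\Big)\le2^i\quad\text{for distinct }Q_1,\dots,Q_i. \tag{8}$$

An admissible curve visits at most $m=\lceil C/h\rceil$ cubes. List any $i$ of them in order of visit. The successive differences of their indices, starting from the cube containing $a$, have total $\ell^1$ norm at most $Cm$. Hence at most $(Cm/i)^{di}$ such lists arise from all admissible curves together.

By (8) and a union bound, all these lists satisfy $\sum_lZ_{Q_l}^2\le Ci\log(em/i)$, except with probability $(em/i)^{-2i}\le(em)^{-2}$. This holds for every $i\le m$ with probability at least $1-1/m$. On that event, the $i$th largest $Z_Q^2$ along any admissible curve is at most $C\log(em/i)$. By (2), the curve spends time at most $\sqrt d\,h/c_0$ in each cube. Therefore

$$\|\Phi_J\circ\gamma\|_4^4\le Ch\,\varepsilon_J^4\sum_{i\le m}\log^2(em/i)\le C\varepsilon_J^4 .$$

Together with (7) this proves the lemma. $\square$

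### Proof of Lemma 2

Fix $k$ and write $h=h_k$. Consider the symmetric matrix functions with $f=P_kf$. They form a space of dimension $d_02^k$, where $d_0=d(d+1)/2$. Let $\mathcal F$ be a $1/2$-net of its $L^2$ unit sphere with at most $5^{d_02^k}$ elements. Then

$$\|P_k(\Phi_k\circ\gamma)\|_2\le2\max_{f\in\mathcal F}Z_f(\gamma),\qquad Z_f(\gamma)=\int_0^1\operatorname{tr}\big(f(t)\Phi_k(\gamma(t))\big)dt.$$

For two admissible curves, $Z_f(\gamma)-Z_f(\tilde\gamma)=\sum_j\operatorname{tr}(A_j\Gamma_j)$, where

$$A_j=\frac1{nh^d}\int_0^1D_j(t)f(t)\,dt,\qquad D_j(t)=K\Big(\frac{\gamma(t)-X_j}h\Big)-K\Big(\frac{\tilde\gamma(t)-X_j}h\Big).$$

Put $\rho=\min\{1,\|\gamma-\tilde\gamma\|_\infty/h\}$, so that $|D_j|\le C\rho$. By (2), each $D_j$ vanishes outside a set of measure $4h/c_0$. For each $t$, at most $Cnh^d$ of the $D_j(t)$ are nonzero. The Cauchy–Schwarz inequality and (3) give

$$\sum_j|A_j|^2\le\frac{C\rho^2}{nh^{d-1}}=C\rho^22^{-k}\varepsilon_k^2 .$$

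The same computation with $\rho=1$ applies to $Z_f(\gamma)$ itself.

Since $1/(1-\beta)<2$, condition (5) bounds the entropy integral by $C\sqrt{C_0}\,2^{k/2}$. By (A2) and Dudley's inequality,

$$\sup_{\gamma\in\mathcal K_k}|Z_f(\gamma)|\le C\varepsilon_k\big(\sqrt{C_0}+2^{-k/2}u\big)$$

except with probability $4e^{-u^2}$. Take $u^2=2^k(d_0\log5+\log(16/\alpha))$ and sum over $f$ and $k$. The total exceptional probability is at most $4\sum_k(\alpha/16)^{2^k}\le\alpha/2$. Adding the bias (7) finishes the proof. $\square$

### Proof of Lemma 3

(a) First let $W=1_{[0,t]}$ and $j\ge k$. Let $I$ be the dyadic interval of level $j$ containing $t$. Up to a null set, $I\cap[0,t]$ is a disjoint union of dyadic intervals, at most one from each level $i\ge j$. The integral of $f$ over an interval of level $i$ has norm at most $2^{-i/2}\|P_if\|_2$. Since $\beta<1/2$,

$$\|P_j(Wf)\|_2\le\|P_jf\|_2+\sum_{i\ge j}2^{(j-i)/2}\|P_if\|_2\le C2^{\beta(j-k)}[f]_k .$$

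A general $W$ equals a.e. a constant plus an integral of such indicators against a measure of total variation at most $\operatorname{Var}W$. Minkowski's inequality gives the claim. The last assertion follows from $|\int_0^tf|\le\|P_k(1_{[0,t]}f)\|_2$.

(b) Write $\int_0^tf=E_k(t)+\sum_{j>k}E_j(t)$, where $E_k=\int_0^\cdot P_kf$ and $E_j=\int_0^\cdot(P_j-P_{j-1})f$ for $j>k$. The function $E_k$ lies in an $H^1$ ball of radius $C2^kh_k$. The entropy of this ball at radius $\eta h_k/2$ is at most $C2^k/\eta$.

For $j>k$ put $b_j=\mu_k2^{\beta(j-k)}$, so that $\|E_j'\|_2\le b_j$. The function $E_j$ vanishes at the multiples of $2^{1-j}$, so $\|E_j\|_2\le2^{1-j}b_j$. Extend $E=\sum_{j>k}E_j$ by zero to $\mathbb R$. Then

$$\|E(\cdot+u)-E\|_{L^2(\mathbb R)}\le\sum_{j>k}b_j\min\{|u|,2^{2-j}\}\le C2^{(1-\beta)k}h_k|u|^{1-\beta}.$$

Thus $E$ lies in a ball of $B^{1-\beta}_{2,\infty}$ of radius $C2^{(1-\beta)k}h_k$. The entropy of this ball at radius $\eta h_k/2$ is at most $C2^k\eta^{-1/(1-\beta)}$. Adding the two entropies gives (5). $\square$

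### Proof of Lemma 4

Put $\phi=|\Delta|/g$, extended by zero outside $[0,1]$.

Step 1: *Pointwise expansion.* Suppose $\gamma(t)\in U$. Write $u=\gamma'(t)$ and $u_\perp=u-(u^*v)v$, and let $\varsigma(t)\in\{-1,1\}$ satisfy $\varsigma u^*v\ge0$. The number $z=\lambda(M)-\lambda(M+\Delta)$ satisfies $|z|\le|\Delta|$, and

$$Su=\Delta u+zu,\qquad\text{so}\qquad|Su|\le2|\Delta|. \tag{9}$$

This inequality does not use the gap. Since $u_\perp=RSu$ and $R$ has operator norm at most $1/g$, we get $|u_\perp|\le2\phi$ and $|u-\varsigma v|\le\sqrt2|u_\perp|\le3\phi$. Next,

$$u_\perp-\varsigma R\Delta v=R\Delta(u-\varsigma v)+zRu_\perp,\qquad|u-\varsigma v-u_\perp|\le|u_\perp|^2 .$$

Therefore

$$|u-\varsigma v|\le3\phi,\qquad|u-\varsigma(v+R\Delta v)|\le9\phi^2. \tag{10}$$

Step 2: *Orientation.* Let $c_1\le c_0/12$ be a small constant. Let $O$ be the union of the open intervals on which the average of $\phi$ exceeds $c_1$. Jensen's inequality and the weak type maximal inequality give

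$$|O|\le Cc_1^{-4}\|\phi\|_4^4. \tag{11}$$

We fix $c_1$ in Step 3, and then choose the constant $c$ of the lemma so that $\|\phi\|_4$ and $|O|$ are as small as needed. If $t\notin O$, the average of $\phi$ over any closed interval containing $t$ is at most $c_1$. In particular $\phi\le c_1$ a.e. outside $O$.

Let $t_*$ be the exit time of $\gamma$ from $U$, or $t_*=1$ if there is none. Let $t\notin O$, and let $I\subset[0,t_*)$ be a closed interval containing $t$. By (10) and (A4),

$$\Big|\int_I\gamma'-v(\gamma(t))\int_I\varsigma\Big|\le(\Lambda|I|+3c_1)|I|. \tag{12}$$

If $0<|I|\le l_0:=c_0/(4\Lambda)$, then (2) and (12) give

$$\Big|\int_I\varsigma\Big|\ge c_0|I|/2. \tag{13}$$

By continuity in the endpoints, $\int_I\varsigma$ has the same sign for all such $I$ containing $t$. For a.e. $t\notin O$ this sign is $\varsigma(t)$. Two points outside $O$ at distance at most $l_0$ lie in a common interval, so they have the same sign. Since $|O|<l_0/2$, the sign is constant on $[0,t_*)\setminus O$.

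We may take this sign to be positive, because (A4) and (A5) are unchanged by reversing orientation. Then $|\gamma'-v(\gamma)|\le3\phi+2\cdot1_O$ on $[0,t_*)$, and Gronwall's inequality gives

$$|\gamma(t)-x(t)|\le e^\Lambda(3\|\phi\|_4+2|O|)\le1/(2\Lambda),\qquad t\le t_*.$$

Hence $\gamma$ never leaves $U$.

Step 3: *The weight.* We use Lipschitz truncation, as in Acerbi and Fusco (1984). Obtain $y$ from $\gamma$ by replacing $\gamma$ with its chord on each component of $O\cap(0,1)$. The curve $y$ is 1-Lipschitz and within $|O|$ of $\gamma$, so it lies in $U$.

Each component has an endpoint outside $O$. By (12) and (13), the chord is within angle $C(c_1+|O|)$ of $v(y)$. Almost everywhere outside $O$ we have $y=\gamma$, $y'=\gamma'$ and $|\gamma'-v(\gamma)|\le3c_1$. For small $c_1$, condition (A5) therefore applies to $y$.

Define $W(t)A=R(y(t))\,A\,v(y(t))$. Then $\sup|W|+\operatorname{Var}W\le C/g$. By (10), the remainder $\varrho$ satisfies $|\varrho|\le9\phi^2$ outside $O$. On $O$ it satisfies $|\varrho|\le2+\phi\le3+\phi^2$. By (11),

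$$\|\varrho\|_2\le9\|\phi\|_4^2+3|O|^{1/2}\le C\|\phi\|_4^2. \qquad\square$$

### Proof of Theorem 1

(a) For a fiber $\gamma$ take $A=M\circ\gamma$. Apply Lemma 1, and Lemma 2 with $\mathcal K_k=\{\gamma\}$. They show that (4) holds with a constant $\kappa$, with probability at least $1-Ch_J-\alpha/2\ge1-\alpha$.

(b) Let $\gamma$ be accepted with the function $A$, and put $\Delta=A-M\circ\gamma$. On the event of Lemma 1, $\|\Delta\|_4\le(\kappa+C)\varepsilon_J$. Now use (9) and (3). $\square$

### Proof of Theorem 2

Put $\delta=n^{-s/(2s+d)}/g$ and $\theta_k=\varepsilon_k/g$. Then

$$\theta_k=\delta\mu_k^{s/(2s+d)},\qquad\theta_0=r_n^{(1)}(g),\qquad\delta^{1+s/(s+d)}=r_n^{(2)}(g). \tag{14}$$

The quantity to be bounded never exceeds 2, so we may assume that $\delta$ is less than a small constant.

Step 1: *A good event.* Let $\mathcal K_k$ be the set of admissible curves in $U$ that satisfy $[\gamma'-v(\gamma)]_k\le\mu_k$ or $[\gamma'+v(\gamma)]_k\le\mu_k$. This set is nonrandom.

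For a fixed sign put $E_\gamma=\int_0^\cdot(\gamma'\mp v(\gamma))$. Gronwall's inequality gives $\|\gamma-\tilde\gamma\|_\infty\le e^\Lambda\|E_\gamma-E_{\tilde\gamma}\|_\infty$. By Lemma 3(b), the sets $\mathcal K_k$ satisfy (5). With probability at least $1-\alpha$ the conclusions of Lemmas 1 and 2 both hold, and we work on this event.

Let $\gamma$ be any accepted curve, with its function $A$, and put $\Delta=A-M\circ\gamma$. By (4), there is a constant $C_1\ge1$ such that

$$\|\Delta\|_4\le C_1\varepsilon_J,\qquad\text{and}\qquad\|P_k\Delta\|_2\le C_1\varepsilon_k\ \text{ whenever }k\le J\text{ and }\gamma\in\mathcal K_k. \tag{15}$$

Since $\|\Delta\|_4/g\le C_1\delta$, Lemma 4 applies. Choose the orientation that it provides and put $e=\gamma'-v(\gamma)$. By Lemma 3(a) and (6), there is a constant $C_2\ge1$ such that

$$[e]_k\le C_2\big([\Delta]_k/g+\delta^2\big)\quad\text{for all }k. \tag{16}$$

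Step 2: *The stopping scale.* Put $c_2=1/(C_2(2C_1+1))$. Let $k_*$ be the least $k\ge0$ with $\theta_k\le c_2\mu_k$. By (14), this inequality is equivalent to

$$\mu_k^{(s+d)/(2s+d)}\ge\delta/c_2 .$$

It thus holds for all $k\ge k_*$. Since $\mu_J\ge1/4$ and $\delta$ is small, $k_*\le J$. For $k\ge k_*$ we also have

$$\theta_k\ge\delta^{1+s/(s+d)}\ge\delta^2. \tag{17}$$

If $k_*=0$, then $\theta_{k_*}=r_n^{(1)}(g)$. Otherwise $\theta_{k_*}\le2\theta_{k_*-1}\le2\delta(\delta/c_2)^{s/(s+d)}=Cr_n^{(2)}(g)$.

Step 3: *Induction.* We claim that $[\Delta]_k\le C_1\varepsilon_k$ for $k_*\le k\le J$. For $k=J$ this follows from (6) and (15).

Suppose the claim holds for $k+1$, where $k\ge k_*$. By (6), $[\Delta]_k\le C_1\varepsilon_{k+1}\le2C_1\varepsilon_k$. Then (16) and (17) give

$$[e]_k\le C_2(2C_1+1)\theta_k\le\mu_k .$$

So $\gamma\in\mathcal K_k$, and (15) gives $\|P_k\Delta\|_2\le C_1\varepsilon_k$. Also $2^{-\beta}[\Delta]_{k+1}\le C_1\varepsilon_k$. The identity in (6) now proves the claim for $k$.

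At $k=k_*$ we obtain $[e]_{k_*}\le C\theta_{k_*}$. Gronwall's inequality and Lemma 3(a) give

$$\sup_t|\gamma(t)-x(t)|\le e^\Lambda\sup_t\Big|\int_0^te\Big|\le C\theta_{k_*}\le C\max\big(r_n^{(1)}(g),r_n^{(2)}(g)\big). \qquad\square$$

### Proof of Theorem 3

We choose, in this order, a small constant $\tau$, a large constant $A_0$, a small constant $c_*$, and $n_0$.

Step 1: *Parameters.* Let $n'=n$ if $q=2$ and $n'=n\log^2n$ if $q=1$. Put

$$\bar g=\max\{g,(n')^{-s/(2s+d)}\},\qquad\bar w=\max\{n^{-1/(2s+d-1)},(n'\bar g)^{-1/(s+d)}\}.$$

For large $n$ we have $\bar w^s/\bar g=\underline r_n(g)$ and $\bar w\le n^{-1/(2s+d)}$. Define

$$\theta=c_*\underline r_n(g),\qquad w=(A_0\bar g\theta)^{1/s}=(A_0c_*)^{1/s}\bar w .$$

Let $m\ge0$ be the least integer with $\ell:=2^{-m}\tau\le w/\theta$. For small $c_*$ and large $n$,

$$\theta\le\tau,\qquad\sqrt d\,n^{-1/d}\le w\le\ell,\qquad m\le C\log n,\qquad\theta\ell\ge w/2\ \text{ if }m\ge1 .$$

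Step 2: *Steering.* Choose orthonormal coordinates $(u,y)\in\mathbb R\times\mathbb R^{d-1}$ with origin $x(t_0)$. Let $v(0)$ be the first basis vector and the columns of $F(0)$ the next $q$. We regard $\mathbb R^q$ as a subspace of $\mathbb R^{d-1}$.

For small $z\in\mathbb R^q$, let $f(u,y,z)$ be the last $d-1$ coordinates of $v+Fz$ divided by its first coordinate. Near the origin, $f$ has bounded derivatives up to order $\lceil s\rceil$, and $\partial_zf$ is Lipschitz. At the origin $f=0$, and $\partial_zf$ is the inclusion of $\mathbb R^q$.

A *control* is a smooth function $\xi:\mathbb R\to\mathbb R^q$ supported in $I_0=[-2\tau,-\tau]$ with $|\xi|\le3\theta$. Let $y_0$ solve $y'=f(u,y,0)$ with $y_0(0)=0$. Let $y_\xi$ solve

$$y'=f(u,y,\xi(u)),\qquad y_\xi(-2\tau)=y_0(-2\tau),\qquad|u|\le3\tau .$$

These solutions satisfy $|y'|\le C\tau$ and $|y|\le C\tau^2$. For two controls,

$$|(y_\xi-y_{\tilde\xi})'-(\xi-\tilde\xi)|\le C\tau|\xi-\tilde\xi|+C|y_\xi-y_{\tilde\xi}|.$$

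For small $\tau$, Gronwall's inequality gives

$$\Big|y_\xi(u)-y_{\tilde\xi}(u)-\int_{-\infty}^u(\xi-\tilde\xi)\Big|\le\frac16\int_{-\infty}^u|\xi-\tilde\xi|. \tag{18}$$

If $|x(t)|\le3\tau$, then $|t-t_0|\le3\tau/(2c_0)$ by (A4). So for small $\tau$, the part of $\mathcal X$ within $3\tau$ of the origin lies on the graph of $y_0$.

Step 3: *The random control.* Let $\psi$ be smooth and supported in $(0,1)$, with $0\le\psi\le1$ and $\int\psi=1/2$. For an interval $I$ put $\psi_I(u)=\psi((u-\inf I)/|I|)$. Let $\mathcal I_i$ be the partition of $I_0$ into intervals of length $2^i\ell$. Fix a unit vector $z_0\in\mathbb R^q$ and set

$$\xi=\theta\Big(2z_0\psi_{I_0}+\sum_{i=0}^ma_i\sum_{I\in\mathcal I_i}\omega_I\psi_I\Big).$$

Here the $\omega_I$ are independent and uniform on the unit ball of $\mathbb R^q$. The weights are $a_i=2^{-i/4}/7$ if $q=2$, and $a_i=1/(m+1)$ if $q=1$.

Since $\sum a_i\le1$, the function $\xi$ is a control, with $|\int\xi|\ge\theta\tau/2$ and $\int|\xi|\le3\theta\tau/2$. By (18),

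$$|y_\xi(u)-y_0(u)|\ge\theta\tau/4,\qquad-\tau\le u\le3\tau. \tag{19}$$

Step 4: *The perturbed field.* Let $\chi:\mathbb R^{d-1}\to[0,1]$ be smooth and supported in the unit ball, with $\chi(0)=1$. Define

$$\zeta(u,y)=\chi\Big(\frac{y-y_\xi(u)}w\Big)\xi(u),\qquad b=F\zeta,\qquad M_\xi=M+Sbv^*+vb^*S-(b^*Sb)vv^* .$$

The perturbation is supported within $3\tau$ of the origin and is taken to be zero elsewhere. We have

$$\lambda(M)\mathbb I-M_\xi=(\mathbb I-vb^*)\,S\,(\mathbb I-bv^*).$$

This matrix is positive semidefinite and annihilates $v+b$. Its quadratic form agrees with that of $S$ on $v^\perp$. By the min-max principle, $M_\xi$ has gap at least $g$ on $U$, with leading eigenvector $v_\xi=(v+b)/|v+b|$.

Since $\ell\ge w$, we have $|\xi^{(k)}|\le C\theta w^{-k}$ for $k\le\lceil s\rceil$. Differentiating the ODE gives $|y_\xi^{(k)}|\le Cw^{1-k}$ for $1\le k\le\lceil s\rceil$. Hence $|\partial^\nu\zeta|\le C\theta w^{-|\nu|}$, and (A6) gives

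$$|\partial^\nu(M_\xi-M)|\le Cg\theta w^{-|\nu|}\le\frac C{A_0}w^{s-|\nu|},\qquad|\nu|\le\lceil s\rceil. \tag{20}$$

The constant does not depend on $A_0$ or $c_*$. Interpolating between the two highest orders shows that $M_\xi-M\in\mathcal H(C/A_0)$. Choose $A_0\ge1$ with $C/A_0\le L/2$, so that $M_\xi\in\mathcal H(L)$. Also $\sup|M_\xi-M|\le Cc_*\bar w^s$, which proves (a) for small $c_*$.

Let $\gamma$ solve $\gamma'=v_\xi(\gamma)$ with $\gamma(0)=a$. Since $|v_\xi-v|\le3\theta$, Gronwall's inequality gives $|\gamma-x|+|\gamma'-x'|\le C\theta$ on $[0,1]$. For small $c_*$, the curve stays in $U$ and satisfies (2). It is therefore a fiber of $M_\xi$.

This fiber follows $x$ up to the point $(-2\tau,y_0(-2\tau))$ and then follows the graph of $y_\xi$. At time $t_0$ it is on that graph and within $C\theta\le\tau$ of the origin. By (19) and $|y_0'|\le1$, its distance from the graph of $y_0$ is then at least $\theta\tau/6$. The rest of $\mathcal X$ is at distance at least $2\tau$. This proves (b).

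Step 5: *Overlap of two routes.* Let $\tilde\xi$ be an independent copy of $\xi$. Let $H_u$ be the event $|y_\xi(u)-y_{\tilde\xi}(u)|\le6w$, and put $T=\int_{I_0}1_{H_u}du$.

Take $u'<u$ in $I_0$ with $2^{i+1}\ell\le u-u'<2^{i+2}\ell$, where $i\ge0$. Then $m\ge i+1$, and $[u',u]$ contains some $I\in\mathcal I_i$. Condition on $\tilde\xi$ and on all coefficients of $\xi$ except $\omega_I$. This determines $y_\xi$ up to $u'$. By (18), changing $\omega_I$ from $\omega$ to $\omega'$ moves $y_\xi(u)$ by at least

$$\tfrac5{12}\theta a_i2^i\ell\,|\omega-\omega'|\ge\tfrac15a_i2^iw\,|\omega-\omega'| .$$

The values of $\omega_I$ for which $H_u$ occurs thus form a set of diameter at most $60/(a_i2^i)$. So the conditional probability of $H_u$ is at most $p(u-u'):=(60/(a_i2^i))^q$. For $t<2\ell$ put $p(t)=1$. By the choice of the weights,

$$\bar p:=\int_0^\tau p\le2\ell+C\ell\sum_{i<m}2^{i(1-q)}a_i^{-q}\le C\ell\,n'/n .$$

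For $-2\tau=u_0<u_1<\dots<u_k$ in $I_0$, repeated conditioning gives

$$P(H_{u_1}\cap\dots\cap H_{u_k})\le\prod_{l=1}^kp(u_l-u_{l-1}).$$

Integrating, as in Khasminskii's lemma, we get $\mathbb ET^k\le k!\,\bar p^{\,k}$. Hence

$$\mathbb Ee^{\vartheta T}\le(1-\vartheta\bar p)^{-1}\quad\text{whenever }0\le\vartheta\bar p<1. \tag{21}$$

Step 6: *Indistinguishability.* Let $\bar P$ be the mixture of the laws $P_{M_\xi}$, and put $\mathbf D_\xi=\mathbf M_\xi-\mathbf M$. By (A7) and (20),

$$\int\Big(\frac{d\bar P}{dP_M}\Big)^2dP_M=\mathbb E\exp\Big(\sum_j\mathbf D_\xi(X_j)^*B^*\Sigma(X_j)^{-1}B\,\mathbf D_{\tilde\xi}(X_j)\Big)\le\mathbb E\exp(Cw^{2s}N_0),$$

where $N_0$ counts the design points at which both perturbations are nonzero.

The grid cell of such a point has volume $1/n$ and diameter at most $w$. Each of its points $(u,y)$ has $u$ within $w$ of $I_0$, and $y$ within $3w$ of both $y_\xi(u)$ and $y_{\tilde\xi}(u)$. Thus $N_0\le Cnw^{d-1}(T+2w)$. The second moment is therefore at most

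$$\mathbb Ee^{\vartheta(T+2w)},\qquad\vartheta=Cnw^{2s+d-1}.$$

If $\bar w=n^{-1/(2s+d-1)}$, then $\vartheta=C(A_0c_*)^{(2s+d-1)/s}$, and we use $T+2w\le1$. Otherwise $n'\bar g\bar w^{s+d}=1$, so

$$\vartheta(\bar p+2w)\le Cn'w^{2s+d}/\theta=CA_0n'\bar gw^{s+d}=CA_0(A_0c_*)^{(s+d)/s},$$

and we use (21). In both cases the second moment is at most $1+\eta^2$ for small $c_*$. This proves (c).

Finally, under each $P_{M_\xi}$ an honest set contains the fiber in (b) with probability at least $1-\alpha$. The event in the last assertion thus has $\bar P$-probability at least $1-\alpha$, and (c) completes the proof. $\square$

### Proofs of the corollaries

Parts (a) and (c) of Corollary 1 follow from Theorems 1(a) and 2. For part (b), Theorem 1(b) reduces the claim to showing that $\|S(\gamma)\gamma'\|_4$ is bounded away from zero over the admissible curves that meet $\mathcal T$.

Suppose it tends to zero along a sequence of such curves. A subsequence converges uniformly to a 1-Lipschitz curve $\gamma$, and its derivatives converge weakly. The limit starts at $a$ and meets $\mathcal T$. Since $S$ is continuous, $S(\gamma)\gamma'=0$ a.e., contrary to the assumption.

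For Corollary 2, fix $\eta>0$ and take the prior of Theorem 3. Under $M_n$, the probability that $\hat E_n$ contains a point at distance at least $c\,\underline r_n(g_n)$ from $x_n(t_0)$ tends to zero. By (b) and (c) of that theorem, the coverage averaged over the prior is at most $\eta+o(1)$. Some field $M_\xi$ has coverage no larger than this average. Letting $\eta$ decrease to zero slowly with $n$ gives the required sequence. $\square$
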